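# Domain Transfer Is Generically Identifiable without Any Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain transfer (DT) seeks the map that turns a source distribution into a target distribution. Many maps do so, and additional structure is needed to single out the true one. Shrestha, Timilsina, Nguyen and Fu (2026) use a structurally sparse Jacobian, a regularity condition involving the learned map, and one aligned sample pair. We show that for a generic smooth source density on a domain in $\mathbb R^D$, no aligned pair is needed, and one zero in each row of the Jacobian is enough. The zeros may be unknown and may move from point to point. This condition is sharp: if $r$ rows may be fully dense, the number of generic distribution pairs needed is exactly $\min\{2r,D\}+1$. We also show that the earlier criterion cannot return a map with $2D$ or more nonzero Jacobian entries, whereas ours allows $D^2-D$. Finally, we prove stability and a finite-sample rate whose exponent tends to $1/2$ as the maps become smoother.

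## 1 Introduction

In domain transfer, a learner receives unpaired samples from two domains and must find the correspondence between them. The usual approach trains an invertible map until the transformed source samples are distributed like the target samples (Zhu et al., 2017).

### 1.1 Domain Transfer and Side Information

Matching distributions does not determine the map. Composing the true map with a *measure-preserving automorphism* (MPA) of the source changes the correspondence but not the target distribution (Moriakov et al., 2020).

Existing guarantees for nonlinear DT remove this ambiguity with side information. Shrestha and Fu (2024) use labels that split each domain into several conditional distributions. Shrestha et al. (2026) reduce the supervision to one aligned pair, called an *anchor*, when the Jacobian is structurally sparse. They leave open whether the anchor can be dropped, whether other conditions can replace their sparsity assumption, and what happens with finitely many samples.

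### 1.2 Contributions

We answer these three questions for generic source densities. "Generic" means that the result holds with probability one after an arbitrarily small random perturbation of any smooth positive density.

*(i) DT Identifiability without Alignment.* One target distribution determines the transfer map among all sufficiently smooth maps with a zero in each Jacobian row (Theorem 3.3). No anchor, structural sparsity, or regularity condition of the earlier kind is used. For $D\ge3$, the same holds for Jacobians with orthogonal columns, which may be dense (Proposition 3.7).

*(ii) Sharp Thresholds.* With $r$ dense rows, $\min\{2r,D\}+1$ generic distribution pairs suffice, and fewer do not in general (Theorem 3.4). The expected-$\ell_0$ criterion of Shrestha et al. (2026) generically needs no anchor up to $2D-2$ nonzero entries. From $2D$ entries on, it fails with any finite number of anchors (Theorem 3.5).

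*(iii) Finite-Sample Recovery.* For $C^\beta$ maps on the cube, a minimum-distance estimator based on $n$ unpaired samples has uniform error $O(n^{-\beta/(2\beta+2\kappa)})$ whenever $\beta>\kappa$. Here $\kappa$ does not depend on $\beta$ (Theorem 4.1).

**Notation.** We write $[D]=\{1,\dots,D\}$, $g_\#p$ for the push-forward of $p$, and $J_g$ for the Jacobian of $g$. The number of nonzero entries of a matrix is $\|J\|_0$, and $\|J\|_{\rm row}=\max_i\|J_{i,:}\|_0$. A row is *dense* if it has no zero. For $\mathcal F\subseteq[D]^2$, let $\mathcal F_{i,:}=\{j:(i,j)\in\mathcal F\}$. The Taylor polynomial of $f$ at $a$ is
$$T^k_af(\xi)=\sum_{|\alpha|\le k}\partial^\alpha f(a)\,\xi^\alpha/\alpha!.$$
For vectors, and for coefficient vectors of polynomials, $|\cdot|$ is the Euclidean norm. "Smooth" means $C^\infty$.

## 2 Background

### 2.1 Domain Transfer and Identifiability

Let $D\ge2$, let $\mathcal X\subseteq\mathbb R^D$ be open, and let $p_x$ be a smooth positive density on $\mathcal X$. The data follow
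$$x\sim p_x,\qquad y=g^\star(x),\tag{1}$$
where $g^\star$ is a smooth diffeomorphism onto an open subset of $\mathbb R^D$. The learner sees $p_x$ and $p_y=g^\star_\#p_x$.

A *transfer map* is a $C^k$ diffeomorphism of $\mathcal X$ onto an open subset of $\mathbb R^D$, with $k$ fixed in Section 3. A criterion *identifies* $g^\star$ if $g^\star$ is its only solution among transfer maps.

If $g_\#p=h_\#p$, then $m=h^{-1}\circ g$ is defined on the open set $g^{-1}(h(\mathcal X))$, which has full measure. By change of variables and continuity, it satisfies there the MPA equation
$$p(x)=p(m(x))\,|\det J_m(x)|.\tag{2}$$

### 2.2 Prior Art: Anchors and Multiple Distributions

The closest work is Shrestha et al. (2026). Given anchors $y^{(\ell)}=g^\star(x^{(\ell)})$, $\ell\in\mathcal E$, they solve
$$\min_g\ \mathbb E_x\|J_g(x)\|_0\quad\text{s.t.}\quad g_\#p_x=p_y,\quad g(x^{(\ell)})=y^{(\ell)}\ \ (\ell\in\mathcal E).\tag{3}$$
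Their main theorem states that one random anchor suffices under two assumptions taken from Zheng et al. (2022). Let $\mathcal F$ be the union of the supports of $J_{g^\star}(x)$ over $x$. The first assumption, *structural sparsity*, asks that each singleton $\{j\}$ be an intersection of row supports $\mathcal F_{i,:}$. The second is a span and support condition that involves both $g^\star$ and the minimizer. Zheng et al. (2026) weaken structural sparsity in a latent-variable problem where the ambiguity has already been reduced to an orthogonal matrix.

A second line of work matches several pairs of distributions (Shrestha and Fu, 2024). Botvinick-Greenhouse and Yang (2026) prove that an open dense set of $(2D+2)$-tuples of densities determines every $C^1$ diffeomorphism between compact $D$-manifolds. For *linear* maps and a single pair, Gulrajani and Hashimoto (2022) obtain identifiability from asymmetry of the distribution. Our result extends that principle to infinite-dimensional nonlinear classes.

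### 2.3 Coefficient Counting and DT

A function of $D-1$ variables has about $k^{D-1}$ Taylor coefficients of order at most $k$. Differentiating (2) imposes about $k^D$ equations. So if each component of $g$ and $h$ misses a variable, the equations eventually outnumber the unknowns.

Counting of this kind goes back to Hilbert's (1902) discussion of his thirteenth problem. We combine it with a standard transversality argument (Golubitsky and Guillemin, 1973), in the almost-everywhere form of Hunt, Sauer and Yorke (1992).

## 3 Genericity-Assisted DT

We make one assumption on the map and one on the source.

**Assumption 3.1 (Row sparsity).** For some $1\le s\le D-1$, $g^\star$ belongs to
$$\mathcal G_s=\{\text{transfer maps } g:\ \|J_g(x)\|_{\rm row}\le s\ \text{ for all }x\}.$$

The weakest case is $s=D-1$. Columns may have equal or nested supports. For example, the assumption covers a map that mixes the three color channels within each pixel of an image, which structural sparsity excludes.

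Fix a positive integer $k$ such that
$$2DB<\nu,\qquad\text{where } B=\binom{k+s}{s},\quad \nu=\binom{k+D-1}{D}.\tag{4}$$
The choice $k=2D^2+1$ always works, since $B\le\binom{k+D-1}{D-1}=D\nu/k$. If $D\ge4\binom{s+3}{3}$, then $k=3$ already works.

Fix $N\ge2k-1$. Let $P_\theta$ be the polynomial of degree at most $N$ with coefficient vector $\theta$, and let $\Theta$ be the space of these vectors. Take any smooth positive density $p_0$ on $\mathcal X$ and any smooth weight $w>0$ such that every $wP_\theta$ is bounded. One may use $w=e^{-|x|^2}$, or $w=1$ on a bounded domain. Define
$$p_\theta(x)\ \propto\ p_0(x)\exp\big(w(x)P_\theta(x)\big).\tag{5}$$

**Assumption 3.2 (Generic source).** $p_x=p_\theta$, where $\theta$ is drawn from a distribution that has a Lebesgue density on $\Theta$.

The perturbation can be arbitrarily small, since $p_\theta/p_0\to1$ uniformly as $\theta\to0$. The learner does not need to know $p_0$, $w$ or $\theta$.

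Some densities must be excluded. For instance, if $p_x$ is a standard Gaussian, all coordinate permutations have the same push-forward.

### 3.1 Proposed DT Criterion

We minimize the largest row support over transfer maps, with no anchor constraint:
$$\min_g\ \max_{x\in\mathcal X}\|J_g(x)\|_{\rm row}\quad\text{s.t.}\quad g_\#p_x=p_y.\tag{6}$$

**Theorem 3.3 (Identifiability without alignment).** For Lebesgue-almost every $\theta$,
$$g,h\in\mathcal G_s\ \text{ and }\ g_\#p_\theta=h_\#p_\theta\quad\Longrightarrow\quad g=h\ \text{ on }\mathcal X.$$
In particular, under model (1) and Assumptions 3.1 and 3.2, with probability one $g^\star$ is the unique solution of (6).

One null set serves all of $\mathcal G_s$, so $g^\star$ may even be chosen after $\theta$ is drawn. Appendix A gives the full proof, which has three steps.

*Step 1: Sparse maps have few Taylor coefficients.* At almost every point $a$, the pair $(a,T_a^km)$ for $m=h^{-1}\circ g$ is described by at most $2DB$ parameters.

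*Step 2: Moving a point imposes many equations.* If $m(a)\ne a$, the derivatives of $\log p_\theta$ at $a$ and at $m(a)$ can be varied independently. Hence (2) imposes $\nu$ independent affine equations on $\theta$.

*Step 3: The equations outnumber the parameters.* By (4), the values of $\theta$ for which a solution exists form a null set.

### 3.2 Trading Dense Rows for Distribution Pairs

For $0\le r\le D$, let $\mathcal H_r$ be the set of transfer maps whose Jacobian has at most $r$ dense rows at each point. Thus $\mathcal H_0=\mathcal G_{D-1}$, and $\mathcal H_D$ contains all transfer maps. Let $p_1,\dots,p_I$ have the form (5), each with its own base density and its own parameter $\theta_i$.

**Theorem 3.4 (Exact number of distribution pairs).** Let $k=2D^2+1$, and consider the map $g\mapsto(g_\#p_1,\dots,g_\#p_I)$ on $\mathcal H_r$.

(a) If $I>\min\{2r,D\}$, it is injective for almost every $(\theta_1,\dots,\theta_I)$.

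(b) If $I=1$ and $r\ge1$, it is not injective for any smooth positive density. The two offending maps can be taken equal to the identity outside any prescribed ball in $\mathcal X$.

(c) If $2\le I\le\min\{2r,D\}$, injectivity fails on a nonempty open set of parameters, already for $\mathcal X=(0,1)^D$, uniform base densities and $w=1$.

Part (b) shows that Theorem 3.3 cannot tolerate even one dense row. Finitely many given anchors do not repair this, since the ball can avoid them.

For $r=D$, part (a) says that $D+1$ generic densities determine an arbitrary transfer map. Botvinick-Greenhouse and Yang (2026) need $2D+2$, although they work on compact manifolds and require only $C^1$ regularity. The proof is in Appendix B.

### 3.3 The Reach of the Expected-$\ell_0$ Criterion

The next result explains why (6) uses a different objective from (3).

**Theorem 3.5 (Threshold for criterion (3)).** Consider model (1).

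(a) Let $s=D-1$ in (4), and let Assumption 3.2 hold. With probability one, (3) with $\mathcal E=\emptyset$ identifies every $g^\star$ that satisfies $\|J_{g^\star}(x)\|_0\le2D-2$ for all $x$.

(b) For every $p_x$ and every finite set of anchors, $g^\star$ is not a minimizer of (3) if $\|J_{g^\star}(a)\|_0\ge2D$ at some point $a$.

The proof is in Appendix C. By (b), the conclusion of the theorem of Shrestha et al. (2026) can hold only for maps with at most $2D-1$ nonzero Jacobian entries at every point.

For example, take $g^\star_i(x)=x_i+\frac12\sin x_{i+1}$ on $\mathbb R^D$, with cyclic indices and $D\ge3$. This map is structurally sparse, yet (3) never returns it. Criterion (6) identifies it for generic $p_x$.

Structural sparsity by itself allows a dense row, so it does not imply Assumption 3.1. For analytic maps, however, nothing that (3) can recover is lost.

**Corollary 3.6.** Let $\mathcal X$ be connected. If $g^\star$ is real analytic, structurally sparse, and a minimizer of (3), then $g^\star\in\mathcal G_{D-1}$.

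*Proof.* By analyticity, $J_{g^\star}$ has support $\mathcal F$ almost everywhere. Theorem 3.5(b) gives $|\mathcal F|\le2D-1$. Suppose $\mathcal F_{i,:}=[D]$. Structural sparsity then forces every column to meet a row other than $i$ as well. So $|\mathcal F|\ge2D$, a contradiction. ∎

### 3.4 Identifiability Beyond Jacobian Sparsity

The counting argument also applies to maps whose Jacobian has orthogonal columns, a class studied in nonlinear unmixing by Gresele et al. (2021) and Buchholz et al. (2022).

**Proposition 3.7.** Let $D\ge3$, and let $N$ be large enough in terms of $D$. For almost every $\theta$, the map $g\mapsto g_\#p_\theta$ is injective on the smooth transfer maps for which $J_g^\top J_g$ is everywhere diagonal.

The proof is in Appendix D.

## 4 Stability and Finite-Sample Recovery

In this section $\mathcal X=(0,1)^D$, and $p_0$ and $w$ are smooth and positive on a neighborhood of $\overline{\mathcal X}$. We strengthen (4) to
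$$3DB'<\nu,\qquad B'=\binom{k+s+1}{s}.\tag{7}$$
This holds for $k=4D^2$, because $B'\le\frac{D\nu}{k}\cdot\frac{k+D}{k+1}$.

For an integer $\beta\ge k+2$, let $\mathcal G_s(\beta,L)$ consist of the maps $g\in\mathcal G_s\cap C^\beta(\overline{\mathcal X})$ with
$$\|g\|_{C^\beta}\le L,\qquad |g(x)-g(x')|\ge|x-x'|/L\quad\text{for all }x,x'.$$
Put $t=D+2$. We compare distributions by the maximum mean discrepancy (Gretton et al., 2012) of the Sobolev space $H^t$:
$$\mathrm{MMD}(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu'):\ \|f\|_{H^t(\mathbb R^D)}\le1\Big\}.$$

Let $\widehat p_x$ and $\widehat p_y$ be the empirical measures of $n$ independent samples from each domain. Let $\widehat g_n\in\mathcal G_s(\beta,L)$ be any estimator for which $\mathrm{MMD}((\widehat g_n)_\#\widehat p_x,\widehat p_y)$ is within $n^{-1/2}$ of its infimum over this class.

**Theorem 4.1.** Let $\kappa=(k+1)(\nu+1)(2D+k+3)$. For almost every $\theta$, every integer $\beta>\kappa$ and every $L$, there is a constant $C$ such that
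$$\|g-h\|_\infty\le C\,\mathrm{MMD}(g_\#p_\theta,h_\#p_\theta)^{\beta/(\beta+\kappa)}\qquad\text{for all }g,h\in\mathcal G_s(\beta,L).\tag{8}$$
Moreover, if $p_x=p_\theta$, then
$$\sup_{g^\star\in\mathcal G_s(\beta,L)}\mathbb E\,\|\widehat g_n-g^\star\|_\infty\le C\,n^{-\beta/(2\beta+2\kappa)}.\tag{9}$$

The proof is in Appendix E.

## 5 Conclusion

For a generic source density, a zero in each Jacobian row makes domain transfer identifiable from the two marginals alone. One dense row destroys this property, and Theorem 3.4 gives the exact number of distribution pairs that restores it. For sufficiently smooth maps, recovery is also stable under sampling error.

**Limitations.** Our positive results exclude a null set of densities, and we give no test for membership in it. The theorem of Shrestha et al. (2026) makes no genericity assumption, and anchors remain useful for symmetric sources. The constants in Theorem 4.1 depend on $\theta$, and $\kappa$ is large. We do not study algorithms for (6), and we report no experiments.

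---

# Supplementary Materials

## A Proof of Theorem 3.3

For $\mathcal F\subseteq[D]^2$, let $V^j_{\mathcal F}$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $j$ whose $i$-th component involves only the variables in $\mathcal F_{i,:}$. Call $\mathcal F$ *$s$-sparse* if each row has at most $s$ elements. In that case $\dim V^k_{\mathcal F}\le DB$.

Let $\mathcal J$ be the set of pairs $(a,\mu)$, where $a\in\mathcal X$ and $\mu$ is a polynomial map of degree at most $k$ with invertible linear part and $\mu(0)\in\mathcal X\setminus\{a\}$. It is an open subset of a Euclidean space. We say that $\mathcal Z\subseteq\mathcal J$ *has at most $d$ parameters* if it is covered by the images of finitely many smooth maps into $\mathcal J$, each defined on an open subset of a Euclidean space of dimension at most $d$.

We use two lemmas, proved in Section A.1.

**Lemma A.1 (Persistent zeros).** If $f\in C^j(\mathcal X)$, then all derivatives of $f$ of order at most $j$ vanish at almost every point of $\{f=0\}$. Consequently, for a $C^j$ map $g$ and almost every $a$, we have $T^j_ag\in V^j_{\mathcal F}$ with $\mathcal F=\operatorname{supp}J_g(a)$.

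**Lemma A.2 (Counting).** Let $\mathcal Z\subseteq\mathcal J$ have at most $d<I\nu$ parameters. For almost every $(\theta_1,\dots,\theta_I)$, there is no point $a$ and $C^k$ map $m$ defined near $a$ such that $(a,T^k_am)\in\mathcal Z$ and $m$ satisfies (2) near $a$ for each of $p_1,\dots,p_I$.

*Proof of Theorem 3.3.*

**1. The parameter set.** Suppose $g(a)=h(b)$ with $a\ne b$. Put
$$\gamma=T^k_ag-g(a),\qquad \eta=T^k_bh-h(b).$$
By the chain rule, $m=h^{-1}\circ g$ satisfies
$$T^k_am=b+T^k_0(\eta^{-1}\circ\gamma),\tag{10}$$
where $\eta^{-1}$ is the local inverse at $0$. The right side is smooth in $(b,\gamma,\eta)$ on the open set where $\gamma$ and $\eta$ have invertible linear parts.

Let $a\neq b$ range over $\mathcal X$, and let $\gamma\in V^k_{\mathcal F}$ and $\eta\in V^k_{\mathcal F'}$ range over such maps with zero constant term. The number of parameters of the resulting pairs $(a,T_a^km)$ is at most
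$$2D+(\dim V^k_{\mathcal F}-D)+(\dim V^k_{\mathcal F'}-D)=\dim V^k_{\mathcal F}+\dim V^k_{\mathcal F'}.\tag{11}$$
Let $\mathcal Z$ be the union of these sets over the finitely many $s$-sparse patterns $\mathcal F,\mathcal F'$. It has at most $2DB<\nu$ parameters. Fix $\theta$ outside the null set that Lemma A.2 gives for $\mathcal Z$ and $I=1$.

**2. A local statement.** We claim the following.

> $(\ast)$ If $h\in\mathcal G_s$ and $g$ is any transfer map with $g_\#p_\theta=h_\#p_\theta$, then $\|J_g(a)\|_{\rm row}>s$ for almost every $a$ with $g(a)\ne h(a)$.

The map $m=h^{-1}\circ g$ is a diffeomorphism defined on an open set of full measure, so it pulls null sets back to null sets. Hence, for almost every $a$, the conclusion of Lemma A.1 holds both for $g$ at $a$ and for $h$ at $b=m(a)$.

Take such a point with $g(a)\ne h(a)$. Then $b\ne a$. If $\|J_g(a)\|_{\rm row}\le s$, then $(a,T^k_am)\in\mathcal Z$. Since $m$ satisfies (2), this contradicts the choice of $\theta$. So $(\ast)$ holds.

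**3. Conclusion.** If also $g\in\mathcal G_s$, then by $(\ast)$ the open set $\{g\ne h\}$ is null, and hence empty. Finally, $g^\star$ is feasible for (6). Any feasible map with no larger objective lies in $\mathcal G_s$ and therefore equals $g^\star$. ∎

### A.1 Proofs of Lemmas

*Proof of Lemma A.1.* For $F\in C^1$, the set $\{F=0,\ \nabla F\ne0\}$ is a $C^1$ hypersurface, and so it is null. Suppose $f(a)=0$ and some derivative of order at most $j$ is nonzero at $a$. Taking one of least order shows that $a$ lies in such a hypersurface for some $F=\partial^\alpha f$ with $|\alpha|<j$. This proves the first claim.

Apply it to each entry $\partial_lg_i\in C^{j-1}$. At almost every $a$ with $\partial_lg_i(a)=0$, we get $\partial^\alpha g_i(a)=0$ whenever $\alpha_l\ge1$ and $|\alpha|\le j$. This is the second claim. ∎

*Proof of Lemma A.2.* Equation (2) for $p_i$ says that
$$E_i=\log p_i-\log p_i\circ m-\log|\det J_m|$$
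vanishes near $a$. The normalizing constant of $p_i$ cancels. Writing $z=(a,T^k_am)$, we therefore have
$$T^{k-1}_aE_i=A(z)\theta_i+c_i(z)\in\mathbb R^\nu,\qquad A(z)\theta=T^{k-1}_a\big[wP_\theta-(wP_\theta)\circ m\big].$$
Here $A$ and $c_i$ depend only on $z$ and are smooth on $\mathcal J$.

We show that $A(z)$ is onto. Let $\lambda$ be an affine function with $\lambda(a)=1$ and $\lambda(m(a))=0$. Take $P_\theta=\lambda^kQ$ with $\deg Q\le k-1$, which is allowed because $N\ge2k-1$. Then $T_a^{k-1}[(wP_\theta)\circ m]=0$. The remaining map $Q\mapsto T_a^{k-1}[w\lambda^kQ]$ is a bijection on polynomials of degree at most $k-1$, because $w(a)\lambda(a)^k\ne0$.

Let $\tau\mapsto z(\tau)$ be one of the maps covering $\mathcal Z$. By the previous paragraph,
$$(\tau,\theta_1,\dots,\theta_I)\longmapsto\big(A(z(\tau))\theta_i+c_i(z(\tau))\big)_{i\le I}\in\mathbb R^{I\nu}$$
is a submersion. Its zero set is thus a manifold of dimension at most $d+\dim\Theta^I-I\nu<\dim\Theta^I$. The projection of this manifold to $\Theta^I$ is null. Every exceptional parameter lies in one of these finitely many projections. ∎

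## B Proof of Theorem 3.4

**Part (a).** Let $B=\binom{k+D-1}{D-1}$, so that $2DB<\nu$. A polynomial of degree at most $k$ in all $D$ variables has $\binom{k+D}{D}=\nu+B$ coefficients. Hence $\dim V^k_{\mathcal F}\le r\nu+DB$ when $\mathcal F$ has at most $r$ dense rows.

Build $\mathcal Z$ from these patterns as in Appendix A. By (11), its number of parameters is at most
$$2r\nu+2DB<(2r+1)\nu.$$
It is also contained in $\mathcal J$, whose dimension is
$$D+D(\nu+B)\le D\nu+2DB<(D+1)\nu.$$
So Lemma A.2 applies whenever $I>\min\{2r,D\}$.

Suppose $g,h\in\mathcal H_r$ have the same push-forwards. As in Step 2 of Appendix A, almost every $a$ with $g(a)\ne h(a)$ gives a solution of (2) with $(a,T_a^km)\in\mathcal Z$. For nonexceptional parameters, the open set $\{g\neq h\}$ is therefore null, and $g=h$.

**A common construction for (b) and (c).** Suppose $v\not\equiv0$ is a smooth vector field with compact support in $\mathcal X$ such that
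$$\operatorname{div}(p_iv)=0\ \text{ for all }i,\qquad v_j=0\ \text{ for }j>2r.\tag{12}$$
Let $m\ne\mathrm{Id}$ be its flow at a small time. It preserves every $p_i$. Set
$$g=(m_1,\dots,m_r,x_{r+1},\dots,x_D),\qquad h=g\circ m^{-1}.$$
The map $g$ is $C^1$-close to the identity and equals it off the support of $v$, so it is a diffeomorphism of $\mathcal X$.

We have $g_j(x)=x_j$ for $j>r$. We also have $h_j(x)=x_j$ for $j\le r$ and for $j>2r$. Thus $g$ and $h$ are distinct elements of $\mathcal H_r$, and $g_\#p_i=h_\#p_i$ for all $i$. It remains to find $v$.

**Part (b).** Take $v=(\partial_2\chi,-\partial_1\chi,0,\dots,0)/p_1$, where $\chi\not\equiv0$ is a smooth bump function supported in the prescribed ball.

**Part (c).** Define $\Phi:\mathcal X\to\mathbb R^{D-1}$ by
$$\Phi=(P_{\theta_2}-P_{\theta_1},\dots,P_{\theta_I}-P_{\theta_1},\ x_{I+1},\dots,x_D).$$
Define a vector field $W$ by $W\cdot\xi=\det(\nabla\Phi_1,\dots,\nabla\Phi_{D-1},\xi)$. As a row of the cofactor matrix of a Jacobian, $W$ is divergence-free. It is orthogonal to every $\nabla\Phi_l$. Hence $W_j=0$ for $j>I$, and $F(\Phi)W$ is divergence-free for every smooth $F$.

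Choose parameters for which
$$\Phi=\big((x_1-\tfrac12)^2+(x_2-\tfrac12)^2,\ x_3,\dots,x_D\big).$$
Let $\chi$ be a smooth bump that is positive at $(\frac1{16},\frac12,\dots,\frac12)$ and supported within distance $\frac1{32}$ of that point. For these parameters and all nearby ones, $\chi(\Phi)W$ vanishes near $\partial\mathcal X$ and is nonzero at $(\frac34,\frac12,\dots,\frac12)$. Each ratio $p_i/p_1$ is a smooth function of $\Phi$. Therefore $v=\chi(\Phi)W/p_1$ satisfies (12). ∎

## C Proof of Theorem 3.5

**Part (a).** An invertible matrix with a dense row has at least $2D-1$ nonzero entries. Hence $g^\star\in\mathcal G_{D-1}$.

Let $g\ne g^\star$ be feasible, and let $U$ be the nonempty open set where they differ. By $(\ast)$, $J_g$ has a dense row almost everywhere on $U$. There, $\|J_g\|_0\ge2D-1>\|J_{g^\star}\|_0$. By Lemma A.1, $J_g=J_{g^\star}$ almost everywhere off $U$. So $g$ has a strictly larger objective.

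**Part (b).** We use the following lemma, proved in Section C.1. It is in the spirit of results that prescribe a derivative outside a small set (Goldstein et al., 2023).

**Lemma C.1.** Let $G$ be a smooth diffeomorphism of an open ball $\Omega\subset\mathbb R^D$ onto an open set, with $\det J_G=1$, and let $0<\varepsilon<1$. There is a smooth diffeomorphism $M$ of $\Omega$, equal to the identity off a compact set and with $\det J_M=1$, such that $G\circ M$ is a translation on each of finitely many disjoint closed balls $K_j\subset\Omega$. These balls have total volume at least $(1-\varepsilon)\operatorname{vol}\Omega$.

The set where $\|J_{g^\star}\|_0\ge2D$ is open, so we may assume that $a$ is not an anchor. Near $a$ and $b=g^\star(a)$, define local diffeomorphisms
$$S_x(x)=\Big(x_1,\dots,x_{D-1},\int_{a_D}^{x_D}p_x(x_1,\dots,x_{D-1},\tau)\,d\tau\Big),$$
$$S_y(y)=\Big(y_1,\dots,y_{D-1},\ \pm\int_{b_D}^{y_D}p_y(y_1,\dots,y_{D-1},\tau)\,d\tau\Big),$$
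where the sign is that of $\det J_{g^\star}(a)$. Their Jacobian determinants are $p_x$ and $\pm p_y$. Hence $G=S_y\circ g^\star\circ S_x^{-1}$ has Jacobian determinant $1$.

Choose a small ball $\Omega$ around $S_x(a)$ such that $O=S_x^{-1}(\Omega)$ contains no anchor and $\|J_{g^\star}\|_0\ge2D$ on $O$. Apply Lemma C.1 with $\varepsilon<D^{-2}$. Let $m=S_x^{-1}\circ M\circ S_x$ on $O$, and $m=\mathrm{Id}$ elsewhere. This is a smooth MPA of $p_x$ that fixes the anchors, so $g=g^\star\circ m$ is feasible.

On $S_x^{-1}(K_j)$ we have $g=S_y^{-1}(S_x+\text{const})$. The first $D-1$ components of $g$ have the form $x_i+\text{const}$ there, so $\|J_g\|_0\le2D-1$. Since $S_x$ carries $p_x$ to Lebesgue measure,
$$\int_O\|J_g\|_0\,p_x\le(2D-1+D^2\varepsilon)\operatorname{vol}\Omega<2D\operatorname{vol}\Omega\le\int_O\|J_{g^\star}\|_0\,p_x.$$
The two maps agree off a compact subset of $O$. Thus $g$ has a strictly smaller objective. ∎

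### C.1 Proof of Lemma C.1

We use two classical facts.

- *Disc theorem* (Hirsch, 1976, Ch. 8, Thm. 3.1). If $f,f'$ are orientation-preserving smooth embeddings of a closed $D$-ball into a connected open set $U\subseteq\mathbb R^D$, then $f'=H\circ f$ for a smooth diffeomorphism $H$ of $U$ that is the identity off a compact set.
- On a connected open set $U\subseteq\mathbb R^D$, every smooth compactly supported function with integral zero is the divergence of a smooth vector field compactly supported in $U$. This is the statement $H_c^D(U)\cong\mathbb R$ (Bott and Tu, 1982, §5).

**1. Packing.** The open sets $\Omega$ and $G(\Omega)$ have equal volume. For a fine cubical grid, each contains closed cells of total volume at least $(1-\varepsilon/2)\operatorname{vol}\Omega$. Pair cells of $\Omega$ with cells of $G(\Omega)$ until one collection is exhausted. In the interior of each paired cell of $\Omega$, choose finitely many disjoint closed balls that fill at least a fraction $1-\varepsilon/2$ of it.

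This gives balls $K_j$ of the required total volume and vectors $\tau_j$ such that the sets $K_j+\tau_j$ are disjoint subsets of $G(\Omega)$. Enlarge the balls slightly to concentric closed balls $K_j'$ with the same disjointness and containment properties. The maps $f_j(x)=G^{-1}(x+\tau_j)$ embed the $K'_j$ in $\Omega$ with disjoint images and Jacobian determinant $1$.

**2. Extension.** Put $F_0=\mathrm{Id}$. Suppose $F_{j-1}$ is a compactly supported diffeomorphism of $\Omega$ that equals $f_i$ on $K_i'$ for $i<j$. Both $F_{j-1}$ and $f_j$ embed $K'_j$, preserving orientation, into
$$\Omega\setminus\bigcup_{i<j}f_i(K'_i)=F_{j-1}\Big(\Omega\setminus\bigcup_{i<j}K_i'\Big).$$
This set is connected because $D\ge2$. The disc theorem gives a diffeomorphism $H$, which we extend by the identity, such that $F_j=H\circ F_{j-1}$ equals $f_i$ on $K_i'$ for all $i\le j$. Let $F$ be the final map.

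**3. Volume correction (Moser, 1965).** The function $\varrho=\det J_F-1$ has integral zero and compact support in the connected open set $U=\Omega\setminus\bigcup_jK_j$. Write $\varrho=\operatorname{div}Y$ with $Y$ compactly supported in $U$.

For $\sigma\in[0,1]$ we have $1+\sigma\varrho>0$. Let $\phi_\sigma$ be the flow of the time-dependent field $-Y/(1+\sigma\varrho)$. The continuity equation gives
$$(1+\sigma\varrho\circ\phi_\sigma)\det J_{\phi_\sigma}=1.$$
Hence $M=F\circ\phi_1$ has Jacobian determinant $1$. On $K_j$ we have $\phi_1=\mathrm{Id}$, so $G(M(x))=x+\tau_j$. ∎

## D Proof of Proposition 3.7

Let $i,j,l$ be distinct. Differentiating $\partial_ig\cdot\partial_jg=0$ in $x_l$ gives
$$\partial_{il}g\cdot\partial_jg+\partial_{jl}g\cdot\partial_ig=0.$$
This identity and its two cyclic shifts imply $\partial_{ij}g\cdot\partial_lg=0$.

Now take any $e\in[D]$. Two of $i,j,l$ differ from $e$, say $i$ and $j$. Differentiating $\partial_{ij}g\cdot\partial_eg=0$ in $x_l$ gives
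$$\partial_{ijl}g\cdot\partial_eg=-\partial_{ij}g\cdot\partial_{el}g.$$
The vectors $\partial_eg$ form a basis. So $\partial_{ijl}g$ is a fixed smooth function of the first and second derivatives of $g$, defined wherever $J_g$ is invertible.

Differentiating further, every derivative that involves at least three distinct variables is a fixed smooth function of derivatives of lower order. By induction, $T^k_ag-g(a)$ is a smooth function of the derivatives that involve at most two variables. There are $O_D(k^2)$ of these.

By (10), the pairs $(a,T_a^km)\in\mathcal J$ arising from two maps in the class have $O_D(k^2)$ parameters. Since $\nu\ge k^D/D!$ and $D\ge3$, this is less than $\nu$ for some $k=k(D)$. Take $N\ge2k-1$. For almost every $\theta$, Lemma A.2 shows that $g_\#p_\theta=h_\#p_\theta$ forces $h^{-1}\circ g$ to fix every point of its domain. That domain is dense, so $g=h$. ∎

## E Proof of Theorem 4.1

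Write $p=p_\theta$. Positive constants $c,C$ may depend on $\theta,\beta,L$ and the fixed data, but not on the maps. For $g,h\in\mathcal G_s(\beta,L)$, put
$$u=h-g,\qquad v=J_g^{-1}u,\qquad R=\operatorname{div}(pv).$$
The function $-R$ is the first-order change of the push-forward, written in source coordinates. The following quantitative form of Lemma A.2 is proved in Section E.1.

**Lemma E.1.** For almost every $\theta$ and every $L$, there is $c>0$ such that
$$|T_a^{k-1}R|\ \ge\ c\,\frac{|u(a)|^{\nu+1}}{|T^k_au|^{\nu}}$$
for all $g,h\in\mathcal G_s(k+2,L)$ and all $a\in\overline{\mathcal X}$ with $u(a)\ne0$.

Fix $\theta$ for which both Lemma E.1 and Theorem 3.3 hold. For $g\neq h$, let
$$\delta=\|u\|_\infty,\qquad\Lambda=\|u\|_{C^{k+1}}/\delta\ge1,\qquad\Delta=\mathrm{MMD}(g_\#p,h_\#p).$$

**1. Linearization.** Let $\psi$ be smooth with compact support in $\mathcal X$. Let $f=\psi\circ g^{-1}$, extended by zero to $\mathbb R^D$. The bounds defining the class give $\|f\|_{H^t}+\|f\|_{C^2}\le C\|\psi\|_{C^t}$. Since $\nabla f(g)\cdot u=\nabla\psi\cdot v$, Taylor's theorem gives
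$$|f\circ h-f\circ g-\nabla\psi\cdot v|\le C\|\psi\|_{C^t}\,\delta^2.$$
Integrating against $p$, and then by parts, yields
$$\Big|\int\psi R\Big|\le C\|\psi\|_{C^t}(\Delta+\delta^2).\tag{13}$$

**2. A test function.** Choose $a\in\overline{\mathcal X}$ with $|u(a)|=\delta$. By Lemma E.1, there is $\alpha$ with $|\alpha|\le k-1$ and $|\partial^\alpha R(a)|\ge c_1\delta\Lambda^{-\nu}$. Also $\|R\|_{C^k}\le C\delta\Lambda$.

Take a subcube of $\overline{\mathcal X}$ that contains $a$ and has side $\rho=c_2\Lambda^{-\nu-1}$, with $c_2$ small. On it, $\partial^\alpha R$ has constant sign and magnitude at least $c_1\delta\Lambda^{-\nu}/2$. Let $\chi$ be a fixed nonnegative bump rescaled to the interior of this subcube, and put $\psi=\partial^\alpha\chi$. Then
$$\Big|\int\psi R\Big|=\Big|\int\chi\,\partial^\alpha R\Big|\ge c\,\delta\Lambda^{-\nu}\rho^D,\qquad\|\psi\|_{C^t}\le C\rho^{-t-k}.$$
With (13) and $t=D+2$, this gives
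$$\Delta+\delta^2\ge c\,\delta\,\Lambda^{-(\nu+1)(2D+k+3)}.$$

**3. Nearby maps.** The Landau–Kolmogorov interpolation inequality on the cube states that $\|u\|_{C^j}\le C\|u\|_\infty^{1-j/\beta}\|u\|_{C^\beta}^{j/\beta}$ for $0\le j\le\beta$. It gives $\Lambda\le C\delta^{-(k+1)/\beta}$, and so
$$\Delta+\delta^2\ge c\,\delta^{1+\kappa/\beta}.$$
Since $\kappa<\beta$, the term $\delta^2$ can be absorbed when $\delta\le\delta_0$, for some constant $\delta_0>0$. This proves (8) for such pairs.

**4. Distant maps.** We claim that $\Delta$ is bounded away from zero on pairs with $\delta\ge\delta_0$. Otherwise, by Arzelà–Ascoli, a sequence of such pairs with $\Delta\to0$ converges in $C^k(\overline{\mathcal X})$ to a pair $g\ne h$.

The lower Lipschitz bound and the row sparsity pass to the limit, so $g,h\in\mathcal G_s$. Testing against smooth compactly supported functions gives $g_\#p=h_\#p$. This contradicts Theorem 3.3. Since $\delta\le2L$, the claim completes the proof of (8).

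**5. Sampling error.** Put
$$e_x=\sup_{g\in\mathcal G_s(\beta,L)}\mathrm{MMD}(g_\#\widehat p_x,g_\#p),\qquad e_y=\mathrm{MMD}(\widehat p_y,p_y).$$
The triangle inequality and the definition of $\widehat g_n$ give
$$\mathrm{MMD}\big((\widehat g_n)_\#p,\ p_y\big)\le2e_x+2e_y+n^{-1/2}.$$
By the chain rule and change of variables, $\|f\circ g\|_{H^t(\mathcal X)}\le C\|f\|_{H^t(\mathbb R^D)}$ uniformly over the class. Hence $e_x\le C\|\widehat p_x-p\|_{H^t(\mathcal X)^*}$.

Because $t>D/2$, point masses are uniformly bounded in the Hilbert spaces $H^t(\mathcal X)^*$ and $H^t(\mathbb R^D)^*$. An average of $n$ independent, centered, uniformly bounded vectors in a Hilbert space has expected squared norm at most $C/n$. So $\mathbb Ee_x+\mathbb Ee_y\le Cn^{-1/2}$. Now (8) and Jensen's inequality give (9). ∎

### E.1 Proof of Lemma E.1

The covering and Borel–Cantelli argument below follows the pattern of Hunt and Kaloshin (1999). It suffices to treat integer $L$ and parameters $\theta$ in a fixed ball of integer radius.

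**1. The parameter set.** Consider triples $z=(a,\gamma,\omega)$ with
$$\gamma=T_a^{k+1}g-g(a),\qquad \omega=T_a^ku/|T_a^ku|.$$
By Lemma A.1, for almost every $a$ both $T_a^{k+1}g$ and $T_a^{k+1}h$ lie in the union of the spaces $V^{k+1}_{\mathcal F}$ over $s$-sparse $\mathcal F$. This union is closed, so the same holds at every $a\in\overline{\mathcal X}$.

Hence $z$ lies in the compact set $Z$ defined by the following conditions:

- $a\in\overline{\mathcal X}$;
- $\gamma\in V_{\mathcal F}^{k+1}$ and $\omega\in V^k_{\mathcal F}+V^k_{\mathcal F'}$ for some $s$-sparse $\mathcal F,\mathcal F'$;
- $\gamma(0)=0$, $|\gamma|\le C$, $\|J_\gamma(0)^{-1}\|\le L$ and $|\omega|=1$.

By (7), $Z$ lies in finitely many linear spaces of dimension at most $D+(DB'-D)+2DB'\le\nu-1$.

For $z\in Z$, let $v_z(a+\xi)=J_\gamma(\xi)^{-1}\omega(\xi)$ for small $\xi$, and set
$$\Psi_\theta(z)=T_a^{k-1}\big[\operatorname{div}v_z+v_z\cdot\nabla\log p_\theta\big]\in\mathbb R^\nu.$$
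This function is smooth near $Z$, so it is Lipschitz on $Z$ uniformly for $\theta$ in the ball. For triples that come from $g$ and $h$,
$$T_a^{k-1}(R/p)=|T_a^ku|\,\Psi_\theta(z),\qquad |T_a^{k-1}(R/p)|\le C|T_a^{k-1}R|.$$
It is therefore enough to prove that $|\Psi_\theta(z)|\ge c|\omega(0)|^{\nu+1}$ on $Z$.

**2. A single triple.** Fix $z$ with $\omega(0)\neq0$. The map $\theta\mapsto\Psi_\theta(z)$ is affine, with linear part $T_a^{k-1}[v_z\cdot\nabla(wP_\theta)]$. Use the coefficients of $T_a^N(wP_\theta)$ as coordinates on $\Theta$. Since $w>0$ on $\overline{\mathcal X}$, this linear change of coordinates and its inverse are bounded uniformly in $a$.

Choose $j$ with $|v_{z,j}(a)|\ge c|\omega(0)|$. For $|\alpha|\le k-1$, the Taylor expansion of $v_z(a+\xi)\cdot\nabla\xi^{\alpha+e_j}$ contains the term
$$(\alpha_j+1)\,v_{z,j}(a)\,\xi^\alpha.$$
Every other term has either higher degree, or the same degree and a higher power of $\xi_j$. Order monomials by degree and then by the power of $\xi_j$. The $\nu$ coordinates indexed by $\alpha+e_j$ then give a triangular $\nu\times\nu$ minor, whose determinant has absolute value at least $(c|\omega(0)|)^\nu$.

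Integrating first over these coordinates, we obtain
$$\operatorname{vol}\{\theta\text{ in the ball}:\ |\Psi_\theta(z)|\le\varepsilon\}\le C\big(\varepsilon/|\omega(0)|\big)^\nu.\tag{14}$$
The constant here depends on the ball, but not on $z$ or $\varepsilon$.

**3. All triples.** For $l\ge1$, put
$$Z_l=\{z\in Z:|\omega(0)|\ge2^{-l}\},\qquad\varepsilon_l=2^{-l(\nu+1)}.$$
The set $Z_l$ contains an $\varepsilon_l$-net of at most $C\varepsilon_l^{1-\nu}$ points. If $|\Psi_\theta|\le\varepsilon_l$ somewhere on $Z_l$, then $|\Psi_\theta|\le C\varepsilon_l$ at a net point. By (14), the set of such $\theta$ has volume at most
$$C\varepsilon_l^{1-\nu}(2^l\varepsilon_l)^\nu=C2^{-l}.$$

By Borel–Cantelli, for almost every $\theta$ there is $l_0$ such that $|\Psi_\theta|>\varepsilon_l$ on $Z_l$ for all $l\ge l_0$. Given $z$ with $\omega(0)\ne0$, take the least $l\ge l_0$ with $2^{-l}\le|\omega(0)|$. Since $|\omega(0)|\le1$, we have $2^{-l}\ge2^{-l_0}|\omega(0)|$. Therefore
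$$|\Psi_\theta(z)|\ge2^{-l_0(\nu+1)}|\omega(0)|^{\nu+1}.\qquad∎$$
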